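\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hd}{H_{\rm div}(\Omega)}

\title{Level-Set Neural Networks without the Curse of Dimensionality\\ for Elliptic Interface Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that deep neural networks overcome the curse of dimensionality for elliptic interface problems on convex domains. The networks evaluate the level-set function repeatedly in their hidden layers. They approximate the solution and the flux in $H^1(\Omega)\times\Hd$, and their weights are drawn from an explicit distribution that does not depend on the interface. No regularity of the solution is assumed. For every interface of finite area and every fixed contrast, the network size is polynomial in the dimension, the area and the inverse accuracy. For Lipschitz interfaces, and for all but a small set of levels of an arbitrary Lipschitz level-set function, the size is also polynomial in the contrast, and all exponents are absolute constants. On the other hand, a network that receives the level-set function only as an input feature can require exponentially many parameters.
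\end{abstract}

\section{Introduction}
Diffusion through a medium made of two materials is described by an elliptic equation whose coefficient jumps across an interface. The gradient of the solution jumps there too, and it can blow up at corners and crossings \cite{Kellogg}. Meshes become unaffordable as the dimension grows, which is a main reason for the interest in neural solvers for such problems.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded domain. We study the weak solution of
\begin{equation}\label{eqn:pde}
-\nabla\cdot(a\nabla u)+cu=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,
\end{equation}
and its flux $\p=a\nabla u$. In the \emph{two-phase problem}, a level-set function $\phi$ and a contrast $\kappa$ determine the coefficient: $a=1$ where $\phi>0$, and $a=\kappa^{-1}$ elsewhere. The weak formulation then contains the continuity of $u$ and of the normal flux across the interface.

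Several neural architectures encode the interface in an additional input variable; see, e.g., \cite{HuLinLai}. Hu, Jin, Wang and Xu \cite{HJWX} use a smoothed Heaviside function of $\phi(x)$ for this purpose. They combine the resulting level-set neural network (LSNN) with a mixed formulation for $(u,\p)$ that needs no samples on the interface, and they report accurate results in up to five dimensions. Their approximation theorem assumes piecewise $H^{3/2+r}$ regularity, and for fixed $r$ its rate in the width has an exponent of order $d^{-2}$. Hu and Wu \cite{HuWu} obtain dimension-independent rates by assuming that the solution is a Barron function on each subdomain. Neither result decides whether assumptions on the \emph{data} suffice to avoid the curse of dimensionality.

Results of that kind are available for continuous coefficients. For the Poisson equation, networks of polynomial size are obtained by freezing the randomness in the walk-on-spheres method \cite{GrohsHerrmann,Beznea}. For smooth or Barron coefficients, the $H^1$ bounds in \cite{Marwah,ChenLuLu} involve a power of $d$ that grows like $\log(1/\eps)$, where $\eps$ is the accuracy. The Barron regularity theorem of \cite{ChenHuang} requires a small perturbation of a constant leading coefficient. For discontinuous coefficients, Metropolis schemes were proposed in \cite{TupperYang}, and an Euler-type scheme for smooth interfaces was analyzed in \cite{EtoreMartinez}. We are not aware of a published bound for interface problems that is polynomial in both $d$ and $1/\eps$.

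We prove such bounds, in the norm of $H^1(\Omega)\times\Hd$, for networks that may evaluate $\phi$ at points computed by earlier layers. Let $P$ bound the area of the boundary and the variation of the data, per unit volume. Theorem \ref{thm:main} gives the following sizes, with an absolute constant $C$.
\begin{center}
\begin{tabular}{l|l}
interface & network size\\ \hline
any interface of area at most $P$ & $(dP)^C(\kappa/\eps)^{C\sqrt\kappa}$\\
Lipschitz with constant $\Lambda$, of area at most $P$ & $(dP\kappa\Lambda/\eps)^C$\\
$\{\phi=\ell\}$, for any $\Lambda$-Lipschitz $\phi$ and $\ell$ outside a set of measure $\eta$ & $(dP\kappa\Lambda/(\eps\eta))^C$
\end{tabular}
\end{center}
The first line allows crossings, cusps and infinitely many components. The last line makes no geometric assumption on the interface. If the data are themselves networks, so is the approximation (Corollary \ref{cor:plain}). Theorem \ref{thm:lower} shows that the repeated evaluations matter: with one evaluation at the input, a fixed accuracy can cost $2^{d/6}/C$ parameters.

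The proof has three parts. First, we find a length scale, polynomially small in $d$, at which the solution can be smoothed. Second, below that scale we replace \eqref{eqn:pde} by a nonlocal mixed problem that a Metropolis walk solves and whose flux is exactly conservative. Third, we turn the discontinuous Monte Carlo estimator into a network whose derivatives converge. The first part builds on ideas of Meyers \cite{Meyers}, Davies \cite{Davies} and Savar\'e \cite{Savare}, and on Struwe's monotonicity trick \cite{Struwe}. It has to avoid Sobolev embeddings and coverings, whose gains deteriorate with $d$.

Section \ref{sec:method} describes the construction, and Section \ref{sec:conv} analyzes it. Section \ref{sec:ex} contains examples and the lower bound. Throughout, \emph{all integrals, volumes, areas and total variations in $\R^d$ are divided by the volume of $\Omega$}. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R^d)$, and $\|\cdot\|_A$ for the norm of $L^2(A)$. The letter $C$ denotes absolute constants, which in particular do not depend on $d$ or $\kappa$.

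\section{Repeated level-set method}\label{sec:method}
This section fixes the setting, introduces the nonlocal problem, and expresses its solution through a random network.

\subsection{Setting and basic estimates}
\begin{Assumption}\label{ass:data}
Let $\kappa,P\ge2$. The domain $\Omega\subset[-P,P]^d$ is convex, its inradius is at most $1$, and the area of $\partial\Omega$ is at most $P$. The Borel functions $a,c,f$ satisfy $\kappa^{-1}\le a\le1$, $0\le c\le1$ and $|f|\le1$. The total variations of $c$ and $f$ in $\Omega$ are at most $P$. The function $g$ is defined on $\R^d$, with $|g|\le1$, $|\nabla g|\le1$, and $\nabla g$ is $P$-Lipschitz.
\end{Assumption}
The unit ball and the unit cube are admissible with $P=2d$. In the proofs we assume $P\ge d$, which does not change the form of the final bounds.

Extend $a$ by $1$, and $c$ and $f$ by $0$, outside $\Omega$. Let $v=u-g$, extended by $0$, and set
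\[
F=\one_\Omega\,a\nabla g,\qquad f_0=f-cg,\qquad \p=a\nabla v+F,\qquad q=cv-f_0 .
\]
Thus $\p=a\nabla u$ and $\nabla\cdot\p=q$ in $\Omega$, while $\p$ and $q$ vanish outside. Problem \eqref{eqn:pde} says that
\[
\mathcal R(w):=(\p,\nabla w)+(q,w),\qquad w\in H^1(\R^d),
\]
vanishes whenever $w|_\Omega\in H_0^1(\Omega)$.

Let $\rho(x)=\operatorname{dist}(x,\Omega^c)$ and $S_r=\{x\in\Omega:\rho(x)<r\}$. The inner parallel bodies of a convex set have smaller boundary area, so $|S_r|\le Pr$. Every convex domain satisfies Hardy's inequality \cite{MMP}:
\begin{equation}\label{eqn:hardy}
\|w/\rho\|_\Omega\le2\|\nabla w\|_\Omega,\qquad w\in H_0^1(\Omega).
\end{equation}
For $0<r\le1$, define $N_r(w)^2=\|\nabla w\|^2+r^{-2}\|w\|_{\Omega^c}^2$.

\begin{Lemma}\label{lem:basic}
For $w\in H^1(\R^d)$ and $0<r\le1$,
\begin{align}
\|w/(\rho+r)\|&\le3N_r(w),\qquad \|w\|\le6N_r(w),\label{eqn:poincare}\\
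\|v\|_{H^1}+\|v\|_{L^4}&\le C\kappa,\label{eqn:apriori}\\
|\mathcal R(w)|&\le C(\|\p\|_{S_r}+\kappa r)N_r(w).\label{eqn:R}
\end{align}
\end{Lemma}
\begin{proof}
The $r$-neighborhood of $\Omega$ is convex, and a point $x\in\Omega$ is within $\rho(x)+r$ of its boundary. Applying \eqref{eqn:hardy} there to $(1-\operatorname{dist}(\cdot,\Omega)/r)_+w$ gives $\|w/(\rho+r)\|_\Omega\le2\sqrt2N_r(w)$. Adding the part on $\Omega^c$ and using $\rho+r\le2$ proves \eqref{eqn:poincare}.

Testing the equation with $v$ gives $\kappa^{-1}N_r(v)^2\le CN_r(v)$. Let $z$ be a truncation of $v$ at a finite height. Testing with $z^3$ gives
\[
\tfrac34\kappa^{-1}N_r(z^2)^2\le(f_0,z^3)-\tfrac32(F,z\nabla z^2)\le C\|z\|N_r(z^2).
\]
Hence $\|z^2\|\le C\kappa^2$, and \eqref{eqn:apriori} follows on removing the truncation.

Finally, $\mathcal R(w)=\mathcal R((1-\rho/r)_+w)$. Therefore
\[
|\mathcal R(w)|\le\|\p\|_{S_r}(\|\nabla w\|+r^{-1}\|w\|_{S_r})+\|q\|\|w\|_{S_r}.
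\]
Since $\|w\|_{S_r}\le6rN_r(w)$ and $\|q\|\le C\kappa$, this proves \eqref{eqn:R}.
\end{proof}

\subsection{Nonlocal mixed formulation}
Let $\xi$ be a standard Gaussian vector in $\R^d$, and let $0<t\le1$. Define
\[
\delta_yw=w(\cdot+y)-w,\qquad G_tw=\E\,w(\cdot+\sqrt t\xi),\qquad D_tw(x,\xi)=t^{-1/2}\delta_{\sqrt t\xi}w(x).
\]
The Fourier multiplier of $G_t$ is $e^{-t|\omega|^2/2}$. Hence $\|w-G_tw\|$ is nondecreasing in $t$ and at most $\|w\|$. For functions of $(x,\xi)$, put $\langle J,J'\rangle=\E(J,J')$, with norm $\|\cdot\|_*$. We have $\nabla G_tw=\E[\xi D_tw]$, so the inequalities of Bessel and Jensen give
\begin{equation}\label{eqn:Dt}
\|\nabla G_tw\|\le\|D_tw\|_*,\qquad \|w-G_tw\|\le\sqrt t\|D_tw\|_*,\qquad \|D_tw\|_*\le\|\nabla w\|.
\end{equation}
Functions in $L^2(\Omega)$ are extended by zero. For these, \eqref{eqn:Dt} and \eqref{eqn:poincare} imply
\begin{equation}\label{eqn:nlpoincare}
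N_{\sqrt t}(G_tw)\le\sqrt2\|D_tw\|_*,\qquad \|w\|\le10\|D_tw\|_*.
\end{equation}

Let $m(x,\xi)=\min\{a(x),a(x+\sqrt t\xi)\}$. The nonlocal problem is to find $V\in L^2(\Omega)$ with
\begin{equation}\label{eqn:nonlocal}
\mathcal A_t(V,w):=\langle mD_tV,D_tw\rangle+(cV,w)=(f_0,w)-(F,\nabla G_tw),\qquad\forall w\in L^2(\Omega).
\end{equation}
To obtain a flux, we spread the current of each jump along its segment, as in \cite{IrvingKirkwood}. With $\vartheta$ uniform on $(0,1)$, set
\[
\mathcal IJ(x)=\E[\xi J(x-\vartheta\sqrt t\xi,\xi)],\qquad \p_t=\mathcal I(mD_tV)+G_tF.
\]
For a vector field $Y$ we have $(\mathcal IJ,Y)=\langle J,\int_0^1\xi\cdot Y(\cdot+s\sqrt t\xi)\,ds\rangle$. Consequently,
\begin{equation}\label{eqn:I}
\|\mathcal IJ\|\le\|J\|_*,\qquad(\mathcal IJ,\nabla w)=\langle J,D_tw\rangle\quad\text{for }w\in H^1(\R^d).
\end{equation}
Finally, define $f_t=\one_\Omega(f_0+\nabla\cdot G_tF)$ and
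\[
\mathcal Lw=-\tfrac2t\E[m\,\delta_{\sqrt t\xi}w],\qquad \mathcal Pw=\one_\Omega\big(w-\tfrac t4(\mathcal Lw+cw)\big).
\]

\begin{Proposition}\label{prop:nonlocal}
The norm of $\mathcal P$ on $L^2(\Omega)$ is at most $1-t/(400\kappa)$, and $V=\frac t4\sum_{k\ge0}\mathcal P^kf_t$ is the unique solution of \eqref{eqn:nonlocal}. Moreover,
\begin{equation}\label{eqn:div}
\nabla\cdot\p_t=cV-f_0\quad\text{in }\Omega,\qquad\|\nabla\cdot\p_t\|_{L^4(\R^d)}\le C\kappa t^{-3/2}.
\end{equation}
\end{Proposition}
\begin{proof}
The weight $m$ is symmetric in the two endpoints of a jump, so $\langle mD_tV,D_tw\rangle=(\mathcal LV,w)$. Thus \eqref{eqn:nonlocal} reads $(I-\mathcal P)V=\frac t4f_t$. By \eqref{eqn:nlpoincare} and the identity $\|D_tw\|_*^2=\frac2t(w,w-G_tw)$,
\[
(100\kappa)^{-1}\|w\|^2\le\mathcal A_t(w,w)\le(2/t+1)\|w\|^2,\qquad w\in L^2(\Omega).
\]
This proves the first two claims. In $\Omega$ we have
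\begin{equation}\label{eqn:P}
\mathcal Pw(x)=\tfrac12\E\big[m\,w(x+\sqrt t\xi)+(1-m)w(x)\big]+\tfrac12\big(1-\tfrac t2c(x)\big)w(x),
\end{equation}
so $\mathcal P$ has norm at most $1$ on $L^\infty(\Omega)$. By interpolation, its norm on $L^4(\Omega)$ is at most $1-t/(800\kappa)$. The formula $\nabla\cdot G_tF=t^{-1/2}\E[\xi\cdot F(\cdot+\sqrt t\xi)]$ gives $\|\nabla\cdot G_tF\|_{L^4}\le Ct^{-1/2}$, and hence $\|V\|_{L^4}\le C\kappa t^{-1/2}$. By \eqref{eqn:I}, $\nabla\cdot\p_t=-\mathcal LV+\nabla\cdot G_tF$ on $\R^d$, which yields \eqref{eqn:div}.
\end{proof}

\subsection{Repeated level-set neural network}\label{subsec:net}
An \emph{ordinary network} is a feedforward network, with skip connections, whose units apply $s\mapsto s_+$ or $s\mapsto s^2$ to an affine combination of the inputs and of earlier units. Such networks compute products and minima exactly.

A \emph{repeated level-set neural network} (RLSNN) may also contain data units. A data unit evaluates one of
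\[
\one_\Omega,\quad a,\quad \chi_s:=\one_{\{a>s\}},\quad c,\quad f,\quad g,\quad \partial_ig
\]
at a point whose coordinates are such affine combinations. In the two-phase problem, $a$ and $\chi_s$ require only $\one_\Omega$ and the Heaviside function $\one_{\{\phi>0\}}$. The \emph{size} is the number of units and connections.

Draw independent standard Gaussian vectors $\xi',\xi_k$, fair bits $\beta_k$, and uniform variables $U_k\in(0,1)$. Starting from $X_0=x$ and $A_0=\one_\Omega(x)$, let
\begin{align*}
X_{k+1}&=X_k+\beta_k\sqrt t\,\xi_k\,\chi_{U_k}(X_k)\,\chi_{U_k}(X_k+\sqrt t\xi_k),\\
A_{k+1}&=A_k\big(1-\tfrac t2(1-\beta_k)c(X_k)\big)\one_\Omega(X_{k+1}),\\
\widehat V(x)&=\frac t4\sum_{k<n}A_k\big(f_0(X_k)+t^{-1/2}\xi'\cdot F(X_k+\sqrt t\xi')\big).
\end{align*}
A proposed jump is accepted with probability $m$. By \eqref{eqn:P}, the mean of $\widehat V$ is
\[
V_n:=\frac t4\sum_{k<n}\mathcal P^kf_t=V-\mathcal P^nV.
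\]
Draw $\xi,\vartheta$ and a uniform $U$ independently of the above. With $x^-=x-\vartheta\sqrt t\xi$ and $x^+=x^-+\sqrt t\xi$, put
\[
\widehat Q(x)=t^{-1/2}\xi\,\chi_U(x^-)\chi_U(x^+)\big(\widehat V(x^+)-\widehat V(x^-)\big)+F(x+\sqrt t\xi).
\]
Its mean is $\p_{t,n}:=\mathcal I(mD_tV_n)+G_tF$. Once the random variables are regarded as weights, $\widehat V$ and $\widehat Q$ are RLSNNs of size at most $Cd^2n$. Since $|\widehat V|\le n(1+|\xi'|)$,
\begin{equation}\label{eqn:moment}
\E|\widehat V(x)|^2+\E|\widehat Q(x)|^2\le Cd^2n^2/t,\qquad x\in\R^d.
\end{equation}

\section{Convergence analysis}\label{sec:conv}
We measure the Lipschitz character of an interface by a vector field that points into the more conductive phase and out of $\Omega$. This is a global form of the uniform cone condition.

\begin{Assumption}\label{ass:lip}
There is a $\Lambda$-Lipschitz field $X:\R^d\to\R^d$, with $|X|\le\Lambda$ on $\Omega$, such that for all $|y|\le1$ and $0<h\le1/\Lambda$ the map $T_y(x)=x+h(X(x)+y)$ satisfies $T_y(\Omega^c)\subset\Omega^c$ and $a\circ T_y\ge a$ a.e.\ in $\Omega$.
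\end{Assumption}

\begin{Theorem}\label{thm:main}
Let Assumption \ref{ass:data} hold, and let $\eps,\eta\in(0,\frac12]$ and $\Lambda\ge2$. In each case below there is a random RLSNN $(\widehat u,\widehat\p)$ of size at most $S$, whose realizations are Lipschitz on $\Omega$, such that
\[
\E\big[\|u-\widehat u\|_{H^1(\Omega)}^2+\|\p-\widehat\p\|_{\Hd}^2\big]\le\eps^2.
\]
Its architecture and the law of its weights depend only on the parameters that appear in $S$.
\begin{itemize}
\item[\rm(a)] If the total variation of $a$ in $\Omega$ is at most $P$, then $S=(dP)^C(\kappa/\eps)^{C\sqrt\kappa}$.
\item[\rm(b)] If in addition Assumption \ref{ass:lip} holds, then $S=(dP\kappa\Lambda/\eps)^C$.
\item[\rm(c)] Let $\phi$ be any $\Lambda$-Lipschitz function on $\Omega$, and consider the two-phase problem with level-set function $\phi-\ell$. For all $\ell\in\R$ outside a set of Lebesgue measure at most $\eta$, which may depend on the data, $S=(dP\kappa\Lambda/(\eps\eta))^C$.
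\end{itemize}
\end{Theorem}

The three cases differ only in the scale at which $v$ can be smoothed. The next result, proved in Appendix \ref{app}, identifies that scale.

\begin{Proposition}\label{prop:reg}
Let $0<\gamma\le\frac12$. Then
\begin{equation}\label{eqn:smooth}
\|\nabla(v-G_\tau v)\|\le\gamma
\end{equation}
holds with $\tau=P^{-20}(\gamma/\kappa)^{C\sqrt\kappa}$ in case {\rm(a)}, and with $\tau=(\gamma/(P\kappa\Lambda))^C$ in case {\rm(b)}. In case {\rm(c)} it holds with $\tau=(\gamma\eta/(P\kappa\Lambda))^C$ for all $\ell$ outside a set of measure at most $\eta/2$.
\end{Proposition}

Suppose that the total variation of $a$ in $\Omega$ is at most $P$. Then each $\psi\in\{\one_\Omega,a,c,f_0,F\}$ satisfies $|\psi|\le2$ and $\|\delta_y\psi\|_{L^1}\le CP|y|$. Since $\E|\xi|\le\sqrt d\le P$,
\begin{equation}\label{eqn:noise}
\E\|\delta_{\sqrt s\xi}\psi\|^2+\E\|\delta_{\sqrt s\xi}\psi\|_{L^4}^4\le CP^2\sqrt s,\qquad s>0.
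\end{equation}
This is all that we use about the interface when estimating the error of the nonlocal problem.

\begin{Lemma}\label{lem:consistency}
Assume \eqref{eqn:smooth} and \eqref{eqn:noise}, with $\gamma\le\frac12$ and $\tau\le1$. Let
\[
t=P^{-4}\tau^4(\gamma/\kappa)^8,\qquad\sigma=P^{-4}t^{12}(\gamma/\kappa)^8.
\]
Then $\|V-v\|+\|G_tV-v\|_{H^1(\Omega)}+\|G_\sigma\p_t-\p\|_{\Hd}\le C\kappa\gamma$.
\end{Lemma}
\begin{proof}
The parameters satisfy $\sigma\le t\le\tau$ and
\begin{equation}\label{eqn:param}
\kappa\tau^{-1/2}(P^2\sqrt t)^{1/4}=\kappa t^{-3/2}(P^2\sqrt\sigma)^{1/4}=\gamma,\qquad\kappa\sqrt{t/\tau}\le\gamma.
\end{equation}

\noindent{\it Step 1. Consequences of smoothing.} Let $z=G_\tau v$. The pointwise bound $|\nabla z|^2\le\tau^{-1}G_\tau(v^2)$ and \eqref{eqn:apriori} give $\|\nabla z\|_{L^4}\le C\kappa\tau^{-1/2}$. By H\"older's inequality, \eqref{eqn:noise}, \eqref{eqn:param}, and $|m-a|\le|\delta_{\sqrt t\xi}a|$,
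\[
\|(m-a)\xi\cdot\nabla z\|_*+\E\|(\delta_{\sqrt t\xi}a)\nabla z\|+\|\nabla z\|_{S_{\sqrt t}}\le C\gamma.
\]
Plancherel's theorem, with $\E(\xi\cdot\omega)^4=3|\omega|^4$ and $|\omega|^2e^{-\tau|\omega|^2}\le\tau^{-1}$, gives
\[
\|D_tz-\xi\cdot\nabla z\|_*+\E\|\delta_{\sqrt t\xi}\nabla z\|\le2\sqrt{t/\tau}\,\|\nabla v\|\le C\gamma.
\]
We replace $z$ by $v$ using \eqref{eqn:smooth} and \eqref{eqn:Dt}. We treat $F$ by \eqref{eqn:noise} and $|S_{\sqrt t}|\le P\sqrt t$. This yields
\begin{equation}\label{eqn:small}
\|mD_tv-a\,\xi\cdot\nabla v\|_*+\|\p\|_{S_{\sqrt t}}+\|(I-G_t)(a\nabla v)\|+\|(I-G_t)F\|\le C\gamma.
\end{equation}

\noindent{\it Step 2. The solution.} For $w\in L^2(\Omega)$ we have $\langle a\,\xi\cdot\nabla v,D_tw\rangle=(a\nabla v,\nabla G_tw)$. Hence
\[
\mathcal A_t(v-V,w)=\langle mD_tv-a\,\xi\cdot\nabla v,D_tw\rangle+\mathcal R(G_tw)+(q,w-G_tw).
\]
Each term is at most $C\gamma\|D_tw\|_*$. For the first, this is \eqref{eqn:small}. For the second, use \eqref{eqn:R} with $r=\sqrt t$, together with \eqref{eqn:nlpoincare} and \eqref{eqn:small}. For the third, use \eqref{eqn:Dt}. Taking $w=v-V$ gives
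\begin{equation}\label{eqn:energy}
\|D_t(v-V)\|_*+\|v-V\|\le C\kappa\gamma.
\end{equation}
By \eqref{eqn:Dt}, $\|G_t(V-v)\|_{H^1}\le C\kappa\gamma$. Also $\|G_tv-v\|_{H^1}\le C\gamma$, by \eqref{eqn:smooth}, \eqref{eqn:Dt} and $t\le\tau$.

\noindent{\it Step 3. The flux.} The operator $Y\mapsto\mathcal I(\xi\cdot Y)$ has the matrix multiplier
\[
\int_0^1(I-s^2t\,\omega\omega^\top)e^{-s^2t|\omega|^2/2}\,ds.
\]
Its distance from $I$ in operator norm is at most $C(1-e^{-t|\omega|^2/2})$. Thus $\|\mathcal I(\xi\cdot Y)-Y\|\le C\|Y-G_tY\|$. With $Y=a\nabla v$, the estimates \eqref{eqn:I}, \eqref{eqn:small} and \eqref{eqn:energy} give $\|\p_t-\p\|\le C\kappa\gamma$. Since $\|\p-G_\sigma\p\|\le\|\p-G_t\p\|\le C\gamma$, we obtain $\|G_\sigma\p_t-\p\|\le C\kappa\gamma$.

By \eqref{eqn:div}, $\nabla\cdot\p_t=q+c(V-v)+q'$, where $q'=\one_{\Omega^c}\nabla\cdot\p_t$. The inequalities of Jensen and Cauchy--Schwarz give
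\[
\|G_\sigma q'\|_\Omega^2\le\big(\E\|\delta_{\sqrt\sigma\xi}\one_\Omega\|^2\big)^{1/2}\|q'\|_{L^4}^2\le C\gamma^2.
\]
Finally, with $y=\sqrt\sigma\xi$,
\[
\|G_\sigma q-q\|\le\E\big[\|\delta_yc\|_{L^4}\|v\|_{L^4}+\|\delta_yv\|+\|\delta_yf_0\|\big]\le C\gamma.
\]
Together with \eqref{eqn:energy}, these bounds show that $\|\nabla\cdot G_\sigma\p_t-q\|_\Omega\le C\kappa\gamma$.
\end{proof}

A realization of $\widehat V$ is discontinuous, so averaging copies of it gives no approximation in $H^1$. We therefore evaluate it only near the centers of grid cells and patch local affine functions together. As in the proof of Kolmogorov's superposition theorem, $d+1$ shifted grids suffice. The network locates the relevant cell, so the cells are never enumerated.

\begin{Lemma}\label{lem:patch}
Let $\widehat W$ be a scalar random RLSNN of size $S_0$, with mean $W$ and $\E\widehat W(x)^2\le B^2$ for all $x\in\R^d$, where $B\ge2$. For $\sigma,\gamma\in(0,1]$ there is a random RLSNN $\widehat w$ of size at most $S_0(PB/(\sigma\gamma))^C$ with
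\[
\E\|\widehat w-G_\sigma W\|_{H^1(\Omega)}^2\le\gamma^2.
\]
On $\Omega$, each realization of $\widehat w$ is Lipschitz and depends on the data only through their values at finitely many points.
\end{Lemma}
\begin{proof}
Let $w=G_\sigma W$. Since $|W|\le B$, the Hessian of $w$ has operator norm at most $2B/\sigma$. With independent copies $(\widehat W_i,\xi_i)$, $1\le i\le N$, define
\[
L(x,z)=\frac1N\sum_{i=1}^N\widehat W_i(z+\sqrt\sigma\xi_i)\big(1+\sigma^{-1/2}\xi_i\cdot(x-z)\big).
\]
Its mean is $w(z)+\nabla w(z)\cdot(x-z)$. If $|x-z|_\infty\le h\le1$, then
\begin{equation}\label{eqn:local}
\begin{aligned}
\big(\E|L(x,z)-w(x)|^2\big)^{1/2}&\le Bdh^2/\sigma+2Bd(\sigma N)^{-1/2},\\
\big(\E|\nabla_xL(x,z)-\nabla w(x)|^2\big)^{1/2}&\le2Bdh/\sigma+Bd(\sigma N)^{-1/2}.
\end{aligned}
\end{equation}

For $0\le j\le d$, let $Z_j=h(\mathbb Z+\frac j{d+1})$ and $\rho_j(x)=\min_i\operatorname{dist}(x_i,Z_j)$. Put $b=h/(2d+2)$. Each of the $d$ coordinates is at distance less than $b$ from at most one $Z_j$. So for every $x$ there is a $j$ with $\rho_j(x)\ge b$. The functions
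\[
\pi_j=\zeta_j\prod_{i<j}(1-\zeta_i),\qquad\text{where }\zeta_j=\min\{1,(2\rho_j/b-1)_+\},
\]
therefore form a partition of unity. They satisfy $|\nabla\pi_j|\le Cd^2/h$, and $\pi_j=0$ where $\rho_j\le b/2$.

Let $z_j(x)$ be a continuous, coordinatewise piecewise linear map that equals the center of the cell of the grid $Z_j^d$ containing $x$ whenever $\rho_j(x)\ge b/4$. On $[-P,P]^d$, all $\pi_j$ and $z_j$ are computed by an ordinary network of size $(P/h)^C$. Set
\[
\widehat w(x)=\sum_{j=0}^d\pi_j(x)L(x,z_j(x)).
\]
Near the support of $\pi_j$, the map $z_j$ is locally constant. This proves the last assertion of the lemma. It also shows that
\[
\nabla(\widehat w-w)=\sum_j\pi_j\big(\nabla_xL(x,z_j)-\nabla w\big)+\sum_j\big(L(x,z_j)-w\big)\nabla\pi_j .
\]
By \eqref{eqn:local}, the root mean square error in $H^1(\Omega)$ is at most $CBd^4\big(h/\sigma+h^{-1}(\sigma N)^{-1/2}\big)$. Take $h=\gamma\sigma/(2CBd^4)$ and $N=\lceil h^{-4}\rceil$.
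\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In case (c), the coarea formula shows that the interface has area at most $2\Lambda/\eta$ for all $\ell$ outside a set of measure $\eta/2$. We discard that set and the exceptional set of Proposition \ref{prop:reg}, and we replace $P$ by $\max\{P,2\Lambda/\eta\}$. Then \eqref{eqn:noise} holds in all three cases.

Let $\gamma=\eps/(C\kappa)$. Take $\tau$ from Proposition \ref{prop:reg}, take $t$ and $\sigma$ from Lemma \ref{lem:consistency}, and let
\[
n=\big\lceil400\kappa t^{-1}\log(\kappa/(\gamma\sigma))\big\rceil.
\]
Since $\|V\|\le C\kappa$, Proposition \ref{prop:nonlocal} gives $\|V-V_n\|\le C\gamma\sigma$. Hence
\[
\|G_t(V-V_n)\|_{H^1}+\|G_\sigma(\p_t-\p_{t,n})\|_{\Hd}\le C(\sigma t)^{-1/2}\|V-V_n\|\le C\gamma.
\]
Apply Lemma \ref{lem:patch} to $\widehat V$, with smoothing parameter $t$, and add $g$ to obtain $\widehat u$. Apply it to each component of $\widehat Q$, with smoothing parameter $\sigma$ and accuracy $\gamma/d$, to obtain $\widehat\p$. By Lemma \ref{lem:consistency}, the total root mean square error is at most $C\kappa\gamma$, which is at most $\eps$ when the constant in $\gamma$ is large enough. By \eqref{eqn:moment}, the size is at most $(P\kappa/(\gamma\tau))^C$. Inserting $\tau$ gives the three bounds.
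\end{proof}

Data units can be eliminated when the data have small networks.

\begin{Corollary}\label{cor:plain}
Consider a two-phase problem covered by Theorem \ref{thm:main}, with $\Omega=\{\phi_0>0\}$. Suppose that $\phi_0,\phi,c,f,g$ and all $\partial_ig$ are given by ordinary networks of size at most $S_1$. Then an ordinary network of size at most $CS_1S$ approximates $(u,\p)$ within $\eps$ in $H^1(\Omega)\times\Hd$.
\end{Corollary}
\begin{proof}
Fix a realization with error at most $\eps$, and substitute the given networks into its data units. Only Heaviside functions remain to be replaced. By Lemma \ref{lem:patch}, the output on $\Omega$ depends on them at finitely many arguments $s$. For large $\alpha$, we have $\one_{\{s>0\}}=(\alpha s)_+-(\alpha s-1)_+$ at all of these arguments.
\end{proof}

\section{Examples and discussions}\label{sec:ex}

\subsection{Admissible interfaces}
Suppose that the phase changes at most $k$ times along each line parallel to a coordinate axis. Every coordinate projection of $\Omega$ has at most half the area of $\partial\Omega$. By slicing, the interface then has area at most $dkP/2$.

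\begin{Example}
If $\phi$ is a polynomial, then $k$ is at most its degree. If $\phi$ is a ReLU network with $D$ hidden layers of width $W$, it has at most $(W+1)^D$ linear pieces on any line, so $k\le2(W+1)^D$. For fixed $D$ and $\kappa$, Theorem \ref{thm:main}{\rm(a)} gives a size polynomial in $d$, $P$, $W$ and $1/\eps$. No condition on the weights of $\phi$, or on $\nabla\phi$, is needed.
\end{Example}

\begin{Example}
For the sphere of radius $\frac12$ in the unit ball, a radial field satisfies Assumption \ref{ass:lip} with an absolute constant $\Lambda$, whichever phase lies inside. Theorem \ref{thm:main}{\rm(b)} gives the size $(dP\kappa/\eps)^C$.
\end{Example}

\begin{Example}\label{ex:checker}
The checkerboard $\phi=x_1\cdots x_d$ on $(-1,1)^d$ has area $d/2$, so Theorem \ref{thm:main}{\rm(a)} applies.
\end{Example}

\begin{Remark}
For $d=2$, solutions in Example \ref{ex:checker} can behave like $|x|^\lambda$ at the origin, with $\lambda=\frac4\pi\arctan\kappa^{-1/2}$ \cite{Kellogg}. So the order $\sqrt\kappa$ in Proposition \ref{prop:reg} cannot be improved in case {\rm(a)}, although case {\rm(c)} shows that such levels are exceptional. We do not know whether a different construction removes $\sqrt\kappa$ from the exponent in Theorem \ref{thm:main}{\rm(a)}.
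\end{Remark}

\subsection{One evaluation of the level-set function is not enough}
The LSNN of \cite{HJWX} has the form $\widetilde u(x,(1+e^{\alpha\phi(x)})^{-1})$, where $\widetilde u$ is a fully connected $\tanh$ network. It cannot replace the RLSNN in Theorem \ref{thm:main}(a).

\begin{Theorem}\label{thm:lower}
For every $d\ge2$ there is a two-phase problem on $(0,1)^d$ with $\kappa=2$, $c=f=0$, boundary values $x_1-\frac12$, a smooth level-set function, and an interface of area at most $Cd$, for which the following holds. Every LSNN within $\frac1{100}$ of $u$ in $H^1(\Omega)$ has at least $2^{d/6}/C$ parameters, whatever its depth and weights. An RLSNN of size $d^C$ attains this accuracy.
\end{Theorem}
\begin{proof}
The last claim follows from Theorem \ref{thm:main}(a). Divide $(0,1)^{d-1}$ into $N=2^{d-1}$ cubes $Q$ of side $\frac12$, and write $x=(x_1,x')$. Let $K$ be an integer and $b\in\{0,1\}^N$. Put $a=\frac12$ where $x'\in Q$, $b_Q=1$ and $Kx_1\bmod1\in[\frac12,1)$, and put $a=1$ elsewhere. The interface has area at most $2K+d$. Choose a smooth level-set function that equals $1$ on the union of slabs $\Sigma=\{Kx_1\bmod1\in[\frac18,\frac38]\}$.

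Let $\psi$ be the $1/K$-periodic function with $\psi(0)=0$ and with slopes $-\frac13$ and $\frac13$ on the two halves of a period. For $x'\in Q$, set
\[
u_0=x_1-\tfrac12+b_Q\min\{1,K\operatorname{dist}(x',\partial Q)\}\psi(x_1),\qquad\p_0=(1-b_Q/3)e_1.
\]
Then $u_0-u\in H_0^1(\Omega)$ and $\nabla\cdot\p_0=0$. The field $a\nabla u_0-\p_0$ is bounded by $C$ and vanishes outside a set of measure $4d/K$. Testing with $u_0-u$ gives $\|\nabla(u_0-u)\|_\Omega\le C\sqrt{d/K}$. With $K=Cd$ we obtain
\[
\|\partial_1u-(1-b_Q/3)\|_\Sigma\le\tfrac1{100}.
\]

Suppose that for every $b$ some LSNN with at most $S$ parameters attains the accuracy. Necessarily $S\ge d$. On $\Sigma$, this LSNN is a plain $\tanh$ network of $x$. Given a slab and a point $x'\in Q$, guess $b_Q=1$ exactly when the difference quotient of the network across the slab is less than $\frac56$. Since $|\Sigma|=\frac14$, for a uniformly random slab and point the guess is wrong with probability at most $36\cdot4\cdot(2/100)^2<\frac18$.

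Use the same slab and the same relative position in all $N$ cubes. By Markov's inequality and averaging over $b$, there is one such choice for which at least half of all $b$ are guessed with at most $N/4$ errors. A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. So the guessing rules realize at least $\frac12e^{N/8}$ patterns on $N$ points, and by Sauer's lemma their VC dimension is at least $N/C$.

All these rules are computed by one feedforward architecture with $k\le CS$ $\tanh$ units, $W\le CS^2$ parameters and a threshold output. Such an architecture has VC dimension at most $C(Wk)^2$; see \cite{KarpinskiMacintyre} and \cite[Theorem 8.13]{AnthonyBartlett}. Hence $S^6\ge2^d/C$.
\end{proof}

In this example one phase is disconnected and $\phi$ is constant on an open set, so it lies outside the hypotheses of the approximation theorem in \cite{HJWX}.

\section{Conclusions}
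Networks that consult the level-set function repeatedly approximate the solution and the flux of an elliptic interface problem with polynomial size in the dimension and the inverse accuracy. The weights are sampled explicitly, so the construction is also a randomized algorithm of polynomial cost that uses only point values of the data. The analysis covers scalar coefficients on convex domains. Its exponents are large and have not been optimized, and it does not address training by gradient descent.

\appendix
\section{Proof of Proposition \ref{prop:reg}}\label{app}
Steps 1--3 treat case (a): we pass to the whole space, prove higher integrability there, and deduce fractional smoothness. Step 4 treats case (b), and Step 5 reduces case (c) to Step 4.

\medskip
\noindent{\it Step 1. Removing the boundary.} We use a weighted energy estimate in the spirit of \cite{Davies}. Let $0<r\le1/P$ and $s=1/(4\sqrt\kappa)$, and put
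\[
\psi=\min\{1,P\max\{\rho,r\}\}^{-s},\qquad w=\psi v.
\]
The volume bound for the boundary layers gives $\|\psi\|_\Omega^2\le\int_0^1y^{-2s}dy\le2$. Since $|\nabla\psi|\le s\psi/\rho$, inequality \eqref{eqn:hardy} gives $\|v\nabla\psi\|\le2s\|\nabla w\|$. Testing the equation with $\psi^2v$, we find
\begin{align*}
\kappa^{-1}\|\nabla w\|^2&\le(a\nabla v,\nabla(\psi^2v))+\|v\nabla\psi\|^2\\
&\le(\psi f_0,w)-(\psi F,\nabla w+v\nabla\psi)+\tfrac14\kappa^{-1}\|\nabla w\|^2.
\end{align*}
The first two terms on the right are at most $C\|\nabla w\|$. Hence $\|\psi\nabla v\|\le C\kappa$, and so $\|\p\|_{S_r}\le C\kappa(Pr)^s$.

Let $v_r\in H^1(\R^d)$ solve the penalized problem
\[
\mathcal B(v_r,w):=(a\nabla v_r,\nabla w)+\big((c+r^{-2}\one_{\Omega^c})v_r,w\big)=(f_0,w)-(F,\nabla w),\qquad\forall w\in H^1(\R^d).
\]
We have $\mathcal B(w,w)\ge\kappa^{-1}N_r(w)^2$ and $\mathcal B(v-v_r,w)=\mathcal R(w)$. Thus \eqref{eqn:R} gives
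\begin{equation}\label{eqn:penalty}
\|\nabla(v-v_r)\|\le C\kappa^2(Pr)^s.
\end{equation}
The proof of \eqref{eqn:apriori} applies verbatim to $v_r$ and gives $N_r(v_r)+\|v_r\|_{L^4}\le C\kappa$. Therefore, on $\R^d$,
\begin{equation}\label{eqn:whole}
-\nabla\cdot(a\nabla v_r+F)=H,\qquad\|H\|\le C\kappa r^{-1},\qquad\|H\|_{L^4}\le C\kappa r^{-2},
\end{equation}
where $H=f_0-(c+r^{-2}\one_{\Omega^c})v_r$.

\medskip
\noindent{\it Step 2. Higher integrability, uniformly in $d$.} We follow Meyers \cite{Meyers}. The equation is first put in the Beltrami form used in \cite{EyreMilton}, which is what produces $\sqrt\kappa$ in place of $\kappa$.

Let $\mathcal Dw=(\nabla w,w)$, and let $\Pi=\mathcal D(1-\Delta)^{-1}\mathcal D^*$ be the orthogonal projection onto the range of $\mathcal D$. By Stein's theorem \cite{Stein}, for $1<\nu<\infty$ the norm of $\nabla(-\Delta)^{-1/2}:L^\nu(\R^d)\to L^\nu(\R^d;\R^d)$ is bounded independently of $d$. The operators $(1-\Delta)^{-1}$ and $(1-\Delta)^{-1/2}$ are convolutions with probability densities. By the binomial series,
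\[
(-\Delta)^{1/2}(1-\Delta)^{-1/2}=\big(I-(1-\Delta)^{-1}\big)^{1/2}
\]
has norm at most $2$ on $L^\nu$. So $\mathcal D(1-\Delta)^{-1/2}$ has norm at most $C$ on $L^4$ and on $L^{4/3}$. Since $\Pi$ is the product of this operator and its adjoint, it has norm at most $C$ on $L^4$.

The reflection $\mathcal S=2\Pi-I$ is an isometry of $L^2$. Let $\theta=1/(C\sqrt\kappa)$ with $C$ large, and let $1/\nu=1/2-\theta/4$. By the Riesz--Thorin theorem, the norm of $\mathcal S$ on $L^\nu$ is at most $e^{1/(2\sqrt\kappa)}$.

By \eqref{eqn:whole},
\[
K:=\Pi(a\mathcal Dv_r)=\Pi(-F,H+av_r).
\]
The first expression gives $\|K\|\le C\kappa$, and the second gives $\|K\|_{L^4}\le C\kappa r^{-2}$. Hence $\|K\|_{L^\nu}\le C\kappa r^{-2\theta}$. Put
\[
Z=(1+\sqrt\kappa a)\mathcal Dv_r,\qquad\mu=\frac{1-\sqrt\kappa a}{1+\sqrt\kappa a},\qquad\text{so that}\quad|\mu|\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\le e^{-1/\sqrt\kappa}.
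\]
Since $\Pi\mathcal Dv_r=\mathcal Dv_r$, we have $Z=\mathcal S(\mu Z)+2\sqrt\kappa K$. The Neumann series for this equation converges in both $L^2$ and $L^\nu$, with ratio at most $e^{-1/(2\sqrt\kappa)}$. Thus
\begin{equation}\label{eqn:meyers}
\|\nabla v_r\|_{L^\nu}\le\|Z\|_{L^\nu}\le C\kappa^2r^{-2\theta}.
\end{equation}

\medskip
\noindent{\it Step 3. Case {\rm(a)}.} Apply $\delta_y$ to \eqref{eqn:whole} and test with $\delta_yv_r$. Since $|(\delta_yH,w)|\le|y|\|H\|\|\nabla w\|$,
\[
\|\delta_y\nabla v_r\|\le\kappa\big(\|(\delta_ya)\nabla v_r\|+\|\delta_yF\|+|y|\|H\|\big).
\]
As $|\delta_ya|\le1$, H\"older's inequality gives $\|(\delta_ya)\nabla v_r\|\le\|\delta_ya\|^{\theta/2}\|\nabla v_r\|_{L^\nu}$. Take $y=\sqrt\tau\xi$ and average, using \eqref{eqn:noise} and \eqref{eqn:meyers}. If $P^2r^{-8}\sqrt\tau\le1$, then together with \eqref{eqn:penalty} we obtain
\[
\|\nabla(v-G_\tau v)\|\le C\kappa^2(Pr)^s+C\kappa^3\big(P^2r^{-8}\sqrt\tau\big)^{\theta/4}.
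\]
Choose $r=P^{-1}(\gamma/(2C\kappa^2))^{1/s}$. The right-hand side is then at most $\gamma$ whenever $\sqrt\tau\le P^{-2}r^8(\gamma/(2C\kappa^3))^{4/\theta}$. Both $1/s$ and $1/\theta$ are at most $C\sqrt\kappa$, which proves case (a).

\medskip
\noindent{\it Step 4. Case {\rm(b)}.} We adapt the variational argument of \cite{Savare}, with a global deformation in place of local translations. For a coefficient $b$, let
\[
J_b(w)=\int_\Omega\big(\tfrac12b|\nabla w|^2+\tfrac12cw^2-fw\big),\qquad\mathcal E(b)=\min_{g+H_0^1(\Omega)}J_b.
\]
Then
\begin{equation}\label{eqn:convex}
\|\nabla(w-u)\|_\Omega^2\le2\kappa\big(J_a(w)-\mathcal E(a)\big),\qquad w\in g+H_0^1(\Omega).
\end{equation}
For use in Step 5, we weaken the requirement $a\circ T_y\ge a$ of Assumption \ref{ass:lip}. We only ask that for each $h\in(0,1/\Lambda]$ there be a coefficient $b$ on $\R^d$ with
\begin{equation}\label{eqn:compare}
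a\le b\le1,\qquad b\circ T_y\ge a\ \text{ a.e.\ in $\Omega$ for all }|y|\le1,\qquad\mathcal E(b)\le\mathcal E(a)+\Lambda h.
\end{equation}
In case (b) we take $b=a$.

Let $M=P\kappa\Lambda$, $h\le1/(2d\Lambda)$ and $T=T_y$. Then $T$ is a bi-Lipschitz map of $\R^d$ onto itself, with $|DT-I|\le\Lambda h$. Both $\det DT$ and its reciprocal are at most $1+2d\Lambda h$. Since $T\Omega\supset\Omega$, it follows that $|T\Omega\setminus\Omega|\le2d\Lambda h$.

Let $u'=g+v'$ minimize $J_b$, with $v'$ extended by zero, and put $w=g+v'\circ T$. As $T(\Omega^c)\subset\Omega^c$, we have $w\in g+H_0^1(\Omega)$. By \eqref{eqn:apriori} for $v'$, the chain rule, and integration along the segments from $x$ to $T(x)$,
\[
\|\nabla w-(\nabla u')\circ T\|_\Omega+\|w-u'\|_\Omega\le CMh.
\]
By \eqref{eqn:compare}, and since $|\nabla u'|\le1$ outside $\Omega$,
\[
\int_\Omega a|(\nabla u')\circ T|^2\le\int_\Omega(b|\nabla u'|^2)\circ T\le(1+2d\Lambda h)\Big(\int_\Omega b|\nabla u'|^2+2d\Lambda h\Big).
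\]
Hence $J_a(w)\le\mathcal E(b)+M^Ch$. Also $J_a(u')\le\mathcal E(b)$. By \eqref{eqn:convex} and \eqref{eqn:compare},
\[
\|(\nabla v')\circ T_y-\nabla v\|+\|\nabla v'-\nabla v\|\le M^C\sqrt h,\qquad|y|\le1.
\]
Now $T_y=T_0+hy$. Comparing $y$ with $0$ and changing variables by $T_0$ gives $\|\delta_{hy}\nabla v'\|\le M^C\sqrt h$, and the same bound follows for $v$. For larger shifts it is immediate from \eqref{eqn:apriori}. Thus
\begin{equation}\label{eqn:besov}
\|\delta_y\nabla v\|\le M^C|y|^{1/2},\qquad y\in\R^d.
\end{equation}
Averaging over $y=\sqrt\tau\xi$ gives $\|\nabla(v-G_\tau v)\|\le M^C\tau^{1/4}$, which proves case (b).

\medskip
\noindent{\it Step 5. Case {\rm(c)}.} Let $a_\ell$ be the coefficient defined by $\phi-\ell$, extended by $1$. The function $\ell\mapsto\mathcal E(a_\ell)$ is nonincreasing, and it is bounded by $C\kappa^2$ in absolute value. As in \cite{Struwe}, we select parameters at which a monotone energy has bounded difference quotients. The weak-type inequality for the maximal function of a finite measure on $\R$ shows that, for all $\ell$ outside a set of measure $\eta/2$,
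\begin{equation}\label{eqn:maximal}
\mathcal E(a_{\ell-k})-\mathcal E(a_\ell)\le C\kappa^2\eta^{-1}k\qquad\text{for every }k>0.
\end{equation}
Fix such an $\ell$.

Since $|S_r|\le Pr$ and $|\Omega|=1$, the domain contains an open ball of radius $1/P$, with center $x_0$, say. Let $X(x)=P(x-x_0)$. Then $T_y$ is an expanding dilation about $x_0-y/P\in\overline\Omega$, so $T_y(\Omega^c)\subset\Omega^c$ by convexity. For $x\in\Omega$ we have $|T_y(x)-x|\le3P^3h$. As $\phi$ is $\Lambda$-Lipschitz, the coefficient $b=a_{\ell-3P^3\Lambda h}$ satisfies $b\ge a_\ell$ and $b\circ T_y\ge a_\ell$ in $\Omega$. By \eqref{eqn:maximal}, the hypotheses of Step 4 hold with $\Lambda$ replaced by $C\kappa^2P^3\Lambda/\eta$. This gives \eqref{eqn:besov} with $M=P\kappa\Lambda/\eta$, and case (c) follows. \qed

\end{document}
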